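# A dichotomy for set enumeration under local density scores

Claude

*Autonomous unpublished manuscript*

**Abstract** Many pattern mining tasks ask for all sets of instances whose average score exceeds a threshold. Reverse search solves this task for the average weight in a matrix or tensor. Here we determine which other criteria can be handled. We fix a finite collection of rational-valued Boolean scores that vanish on the empty set. The input is a non-negatively weighted sum of these scores on tuples of distinct instances, some of which may be excluded from all patterns. The task is to list the sets with positive total score. Its complexity is governed by one number, the *gap* $\gamma\in[1,\infty]$ of the collection. A reduction map that removes one instance at a time exists exactly when $\gamma=1$. If $\gamma<q$ for an integer $q$, a new algorithm lists the first $M$ solutions in time $M^q$ times a polynomial in the input size. Under the Strong Exponential Time Hypothesis, the exponent $q$ cannot be lowered for this class. If $\gamma=\infty$, then either all scores are supermodular and polynomial delay is possible, or there is no output-polynomial algorithm unless P = NP. In particular, if weights of both signs are allowed and P ≠ NP, average tensor weight is the only tractable criterion in this model.

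**Keywords** Dense pattern enumeration · Reverse search · Complexity dichotomy · Incremental polynomial time · Valued constraints

## 1 Introduction

A pattern is often judged by a ratio: weight per tensor entry, edges per node, or triangles per edge. Such a ratio exceeds $\theta$ when its numerator minus $\theta$ times its denominator is positive. This difference is a sum of local contributions, each depending on the membership of a few instances. A subset of a solution need not be a solution, so level-wise pruning does not apply.

Uno (2007) overcame this difficulty for the edge density of a graph, and Georgii, Tsuda and Schölkopf (2011) did so for the average weight of a tensor. A dense cluster stays dense when an instance of minimum degree is removed. This *reduction map* arranges the solutions in a forest, which reverse search traverses with polynomial delay. Georgii et al. point out that the same strategy serves any score function with a suitable reduction map. Two questions follow. Which score functions have one? And is efficient enumeration possible without one?

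As an example, consider the choice of a product range. Each product has a profit, measured relative to a threshold. Certain pairs of products compete and cause a loss when both are chosen. A fraction $\beta$ of this loss is recovered if a specified third product is chosen as well. We want all ranges with positive total. We will see that a reduction map exists for $\beta\le 1/2$ and for no larger value. Nevertheless, enumeration is possible in incremental polynomial time for every fixed $\beta<1$. At $\beta=1$ it becomes NP-hard.

This paper answers both questions for every finite collection of local scores, in the model of Sect. 3.1. The answer depends on what happens when a solution is *thinned*, that is, when each of its instances is kept independently with probability $a$. The expected score is a polynomial in $a$. The gap measures how long this polynomial can stay negative, on a multiplicative scale. Table 1 gives examples.

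**Table 1** Some criteria and their classification. The variables indicate membership in the pattern

| Criterion | Local scores | Gap | Enumeration |
|---|---|---|---|
| Average weight in a $d$-way tensor | $\pm x_1\cdots x_d$ | $1$ | reverse search |
| Product range, $0\le\beta\le\frac12$ | $\pm x,\ -xy(1-\beta z)$ | $1$ | reverse search |
| Product range, $\frac12<\beta<1$ | the same | $\frac{\beta}{1-\beta}$ | incremental polynomial |
| Product range, $\beta\ge1$ | the same | $\infty$ | NP-hard |
| Non-negative pair weight per instance | $xy,\ -x$ | $\infty$ | polynomial delay (supermodular) |
| Triple weight per pair weight | $xyz,\ -xy$ | $\infty$ | NP-hard |

Our contribution has three parts.

1. We characterize the scores that admit a reduction map.
2. For finite gap, we show that every solution is the union of boundedly many smaller solutions and boundedly many further instances. This yields an algorithm whose exponent in the number of solutions is conditionally optimal.
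3. We prove that every remaining case is supermodular or NP-hard.

Section 2 reviews earlier work, and Sect. 3 sets up the problem and states the theorems. Section 4 treats reverse search, and Sect. 5 gives the algorithms that work without it. Lower bounds follow in Sect. 6, special cases in Sect. 7, and a discussion in Sect. 8. The lemmas are proved in the appendices.

## 2 Related work

Constraint-based pattern mining has identified several sufficient conditions for efficient search. They include anti-monotonicity (Agrawal and Srikant 1994), convertibility (Pei et al. 2001) and loose anti-monotonicity (Bonchi and Lucchese 2007). The last is essentially the existence of a reduction map for reverse search (Avis and Fukuda 1996). The algorithms of Uno (2007) and Georgii et al. (2011) belong to this line, in which a solution is reached from a solution with one instance fewer.

Complete classifications are known for neighboring problems. Creignou and Hébrard (1997) classified the enumeration of all solutions of Boolean constraint systems, and Creignou et al. (2011) treated enumeration by increasing weight. Optimization of sums of local scores was classified by Jonsson (2000), Cohen et al. (2006), and Thapper and Živný (2016). These results do not decide our problem. For the scores $\pm xy$, maximization is NP-hard, whereas the sets of positive score can be listed with polynomial delay. We know of no earlier classification of the latter task.

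A dichotomy is not automatic for enumeration. Hypergraph dualization is solvable in output-quasi-polynomial time (Fredman and Khachiyan 1996), but not in output-polynomial time under the Exponential Time Hypothesis (Kobayashi et al. 2026). Conditional bounds on the exponent of output-sensitive algorithms appear in Capelli and Strozecki (2017) and Mary (2026).

Our algorithm combines two known tools. The first is the fourth moment method for low-degree polynomials, used for constraint satisfaction by Alon et al. (2011). The second is the fact that multiply intersecting set families have exponentially small measure, which goes back to Frankl (see Frankl 1987). We prove the version we need by the coupling method of Marton (1986). The supermodular case follows from standard techniques.

## 3 Local scores and thinning

### 3.1 Problem definition

**Definition 1** (Local score) A *local score* is a function $f:\{0,1\}^j\to\mathbb Q$ with $f(0,\dots,0)=0$. A *language* $\Gamma$ is a finite set of local scores. Its largest arity is denoted by $r$.

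We write scores as multilinear polynomials. The language is fixed, and all constants may depend on it.

**Definition 2** (Enumeration problem for $\Gamma$) The input is a finite instance set $V$ and a list of terms. A term consists of a rational weight $w\ge0$, a score $f\in\Gamma$ and a tuple $(v_1,\dots,v_j)$ of distinct instances. The tuple may contain *background instances*, which lie outside $V$. For $U\subseteq V$, let $x_v=1$ if $v\in U$ and $x_v=0$ otherwise, and put
$$F(U)=\sum_{\text{terms}} w\,f(x_{v_1},\dots,x_{v_j}).$$
A *solution* is a set $U\subseteq V$ with $F(U)>0$. The task is to list all solutions.

Background instances arise whenever the search is confined to a subset of the data. Their effect is to fix arguments to zero. From now on we assume that $\Gamma$ contains all such restrictions of its scores, so that background instances are no longer needed.

We call the functions $F$ of Definition 2 *expressible*. They are closed under non-negative rational combinations and under restriction to a subset of $V$. Weights of both signs are modeled by including both $f$ and $-f$ in $\Gamma$.

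The dense cluster problem for $d$-way tensors has the language $\{\pm x_1\cdots x_d\}$. Here $V$ is the union of the index sets, and an entry of weight $w$ contributes $(w-\theta)x_{v_1}\cdots x_{v_d}$. Then $F(U)>0$ exactly if $U$ meets every dimension and has density above $\theta$. For rational data, a slight decrease of $\theta$ gives the non-strict threshold.

Let $\|F\|$ be the input size, including $|V|$, and let $N$ be the number of solutions. An algorithm is *output-polynomial* if its total time is polynomial in $\|F\|+N$. It is *incremental polynomial* if, in addition, the first $M$ solutions appear in time polynomial in $\|F\|+M$.

A language is *supermodular* if all its scores satisfy $f(x\wedge y)+f(x\vee y)\ge f(x)+f(y)$. It is *trivial* if no score takes a positive value, in which case there are no solutions. By restriction, a non-trivial language contains a score $f^+$ with $f^+(1,\dots,1)>0$.

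### 3.2 Profiles

Let $U_a$ be the random subset of $U$ that keeps each instance independently with probability $a$.

**Definition 3** (Profile) The *profile* of $U$ under $F$ is the polynomial $a\mapsto\mathbb E\,F(U_a)$. The profile of a score $f$ is $g_f(a)=f(a,\dots,a)$. The cone of non-negative real combinations of the $g_f$, $f\in\Gamma$, is denoted by $\mathcal G$.

Every $g\in\mathcal G$ has degree at most $r$ and satisfies $g(0)=0$. We write $(s)_j=s(s-1)\cdots(s-j+1)$.

**Lemma 1**

1. *If $F$ is expressible, the profile $g$ of any set $U$ lies in $\mathcal G$. Moreover, $g(1)=F(U)$ and $g'(1)=\sum_{v\in U}\big(F(U)-F(U\setminus\{v\})\big)$.*
2. *If $g\in\mathcal G$ and $0<b\le1$, then $a\mapsto g(ba)$ lies in $\mathcal G$.*
3. *Let $g=\sum_j c_ja^j$ be a non-negative rational combination of the $g_f$, and let $|V|=K\ge r$. Then the symmetrization $U\mapsto\sum_j c_j\,(|U|)_j/(K)_j$ is expressible, and the profile of $V$ under it is $g$.*

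The proof is in Appendix A.

### 3.3 The gap

**Definition 4** (Gap) Consider all intervals $[a,b]\subset(0,1)$ on which some $g\in\mathcal G$ with $g(1)>0$ is negative throughout. The *gap* $\gamma$ of $\Gamma$ is the supremum of $b/a$ over these intervals. If there is no such interval, $\gamma=1$.

The next lemma bounds the gap by a finite test.

**Lemma 2** *Let $0<\sigma<1$ and $\lambda\ge0$. If $g_f(\sigma)\ge\lambda g_f(1)$ for all $f\in\Gamma$, then $\gamma\le1/\sigma$.*

The proof is in Appendix A.

In the product range example, $\mathcal G$ is generated by $\pm a$, $-a^2$ and $-a^2+\beta a^3$. We have
$$(1-\beta)a-a^2+\beta a^3=a(1-a)(1-\beta-\beta a).$$
For $1/2<\beta<1$, Lemma 2 therefore applies with $\sigma=\lambda=(1-\beta)/\beta$. The displayed polynomial is negative on $(\sigma,1)$. Adding small positive multiples of $a$ to it shows that $\gamma=\beta/(1-\beta)$.

Infinite gap has a combinatorial meaning.

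**Definition 5** (Lock) Let $1\le h<K$. A *lock of order $h$* is a function on the subsets $U$ of a $K$-element set that depends only on $|U|$, is negative for $h\le|U|<K$, and is zero otherwise.

Thus a lock says that whoever chooses $h$ of its instances must choose all of them or pay.

**Lemma 3** *For a non-trivial language, the following are equivalent.*

1. *$\gamma=\infty$.*
2. *Some non-zero $g\in\mathcal G$ has a negative lowest-order coefficient and satisfies $g(1)\ge0$.*
3. *A lock on at most $r$ instances is expressible.*

The proof is in Appendix B. Condition 2 can be tested by $r$ linear programs, one for each possible lowest order.

### 3.4 Classification

**Definition 6** (Reduction map) A language *admits a reduction map* if there is a constant $R$ with the following property. For every input, each solution $U$ with $|U|>R$ contains an instance $v$ such that $U\setminus\{v\}$ is a solution.

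**Theorem 1** *Let $\Gamma$ be a language with gap $\gamma$, and consider the problem of Definition 2.*

(a) *$\Gamma$ admits a reduction map if and only if $\gamma=1$. In that case the solutions can be listed with polynomial delay and polynomial space.*

(b) *If $\gamma<q$ for an integer $q$, the first $M$ solutions can be listed in time $M^q\|F\|^{O(1)}$, and the enumeration ends within time $(N+1)^q\|F\|^{O(1)}$.*

(c) *If $\Gamma$ is supermodular, the solutions can be listed with polynomial delay and polynomial space.*

(d) *If $\gamma=\infty$ and $\Gamma$ is not supermodular, it is NP-complete to decide whether some solution has more than $2r$ instances. There is no output-polynomial algorithm unless P = NP.*

Parts (b)–(d) cover all languages.

The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi 2001) states that for every $\eta>0$ there is an $m$ such that $m$-SAT on $v$ variables cannot be solved in time $2^{(1-\eta)v}v^{O(1)}$.

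**Theorem 2** *Assume SETH. For every integer $q\ge2$ and every $0<\varepsilon<1$, there is a language with $\gamma<q$ whose solutions cannot be listed in total time $(N+1)^{q-\varepsilon}\|F\|^{O(1)}$. In particular, they cannot be listed with polynomial delay.*

A trivial language has $\gamma=1$ and satisfies Theorem 1 vacuously. Sections 4–6 therefore consider non-trivial languages only.

## 4 Reverse search

By Lemma 1, $g'(1)$ is the sum of the marginal contributions of the instances in a set. For a $d$-way tensor this sum equals $d\,F(U)$. An inequality of this form is exactly what a reduction map requires.

**Lemma 4** *For a non-trivial language, the following are equivalent.*

1. *$\gamma=1$.*
2. *There is a real $\lambda$ with $g_f'(1)\le\lambda g_f(1)$ for all $f\in\Gamma$.*
3. *$\Gamma$ admits a reduction map.*

*If they fail, some $g\in\mathcal G$ has $g(1)=0$ and $g'(1)>0$.*

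The proof is in Appendix C.

*Proof of Theorem 1(a).* The equivalence is part of Lemma 4. The algorithm is that of Uno (2007) and Georgii et al. (2011). The roots are the solutions with at most $R$ instances, found by exhaustive search. The parent of a larger solution $U$ is the set $U\setminus\{v\}$ with the largest score, ties being broken by index. This parent is a solution. The children of a solution are found by testing its at most $|V|$ extensions. The forest has depth at most $|V|$, so depth-first traversal has polynomial delay and uses polynomial space. ∎

## 5 Enumeration without a reduction map

If $1<\gamma<\infty$, there are arbitrarily large solutions from which no single instance can be removed. We show that they can be assembled from smaller solutions.

### 5.1 Many subsets of a solution are solutions

Finite gap provides a thinning rate at which the expected score is non-negative. Since $F$ has bounded degree, this statement about the mean becomes a statement about probability.

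**Lemma 5** *Let $\gamma<q$ for an integer $q$. There are constants $a_0>1/q$, $c>0$ and $t_0$ such that the following holds for every input. Each solution $U$ with $|U|>t_0$ has a rate $a\in[a_0,1)$ for which, with probability at least $c$, the set $U_a$ is a solution different from $U$.*

The proof is in Appendix D.

### 5.2 Covering a solution

Independent samples are not enough to cover $U$, because $q$ independent thinnings miss a constant fraction of it. Suitably coupled samples miss only a constant number of instances.

**Lemma 6** *Let $q\ge2$ be an integer and $1/q<a<1$. Let $\mathcal A$ be a family of subsets of $U$ with $\Pr(U_a\in\mathcal A)\ge c>0$. Then there are $A_1,\dots,A_q\in\mathcal A$ with*
$$|U\setminus(A_1\cup\dots\cup A_q)|\le\frac{\ln(1/c)}{2(a-1/q)^2}.$$

The proof is in Appendix D.

Let $t$ be an integer that is at least $t_0$ and at least $\ln(1/c)/\big(2(a_0-1/q)^2\big)$. We apply Lemma 6 to the solutions properly contained in $U$. Together with Lemma 5, it shows that every solution has the form
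$$U=A_1\cup\dots\cup A_q\cup T,\qquad |T|\le t, \tag{1}$$
where each $A_j$ is empty or a solution with $A_j\subsetneq U$. For $|U|\le t$ we simply take $T=U$.

### 5.3 Enumeration algorithm

**Algorithm 1** Enumeration by unions, with the constants $q$ and $t$ of (1)

```
1: L[0] := empty set;  last := 0;  i := 0
2: while i <= last do
3:    for each (i_1,...,i_q) in {0,...,i}^q with maximum i do
4:       for each subset T of V with |T| <= t do
5:          U := L[i_1] ∪ ... ∪ L[i_q] ∪ T
6:          if F(U) > 0 and U is not in L then
7:             last := last + 1;  L[last] := U;  output U
8:    i := i + 1
```

*Proof of Theorem 1(b).* The algorithm outputs only solutions, and none twice. Every $q$-tuple of entries of $L$ is eventually examined. By (1) and induction on $|U|$, every solution is found.

Up to the $M$th output, only indices from $\{0,\dots,M-1\}$ are used, so at most $M^q$ tuples have been examined. The whole run examines $(N+1)^q$ tuples. Each tuple leads to at most $(|V|+1)^t$ evaluations of $F$ and as many lookups. A lookup takes polynomial time if $L$ is also stored in a trie. ∎

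The algorithm uses $F$ only as a membership test. It therefore lists any family of non-empty sets that has the property stated in Lemma 5.

### 5.4 Supermodular scores

*Proof of Theorem 1(c).* Every expressible function is supermodular, and it remains so when some instances are fixed inside or outside $U$. Such functions can be maximized in polynomial time (Grötschel et al. 1981). We can thus test whether a partial choice extends to a solution. Backtracking over the instances with this test never enters a branch without solutions. ∎

## 6 Lower bounds

Both reductions use a function that singles out one cardinality. For integers $2\le h\le k$, put
$$\mu=\binom{k}{h-1}-\frac12,\qquad \psi(s)=\mu s-\binom sh.$$
The increment $\psi(s+1)-\psi(s)=\mu-\binom{s}{h-1}$ is at least $1/2$ for $s<k$ and at most $-1/2$ for $s\ge k$. Hence
$$\psi(s)\le\psi(k)-\tfrac12\qquad\text{for all integers } s\ge0,\ s\ne k. \tag{2}$$

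### 6.1 Infinite gap

Suppose that $\gamma=\infty$ and that $\Gamma$ is not supermodular. By Lemma 3, a lock of some order $h<r$ is expressible. Restricting it to $h$ instances and scaling shows that $-x_1\cdots x_h$ is expressible.

The reduction draws all positive score from one large block $Z$ of instances. The lock forces a solution to take either all of $Z$ or almost none of it.

**Lemma 7** *There are rational constants $c_0\ge0$ and $C>0$ such that, for every set $Z$ with $|Z|\ge r$ and instances $y,y'\notin Z$, the following functions can be expressed in time polynomial in $|Z|$.*

1. *A function $\Lambda\le0$ that is $0$ if $Z\subseteq U$ and at most $-1$ if $h\le|U\cap Z|<|Z|$.*
2. *A function $P\le C\,|U\cap Z|/|Z|$ that is $1$ if $Z\subseteq U$.*
3. *A function $A_y\le0$ that is $x_y-1$ if $Z\subseteq U$.*
4. *A function $B_{yy'}\le0$ that is $-c_0-x_yx_{y'}$ if $Z\subseteq U$.*

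The proof is in Appendix E.

*Proof of Theorem 1(d).* The decision problem is in NP. We reduce from the question whether a graph $(Y,E)$ has an independent set of size $k$, where we may assume $h\le k\le|Y|$. Let $V=Y\cup Z$ with $|Z|>2r$. For $U\subseteq V$, let $s=|U\cap Y|$, and let $e$ be the number of edges within $U\cap Y$.

*Case $h=1$.* Put $\tau=|Y|-k+c_0|E|+\frac12$ and
$$F=\tau C\Lambda+\tau P+\sum_{y\in Y}A_y+\sum_{yy'\in E}B_{yy'}.$$
Only the term $\tau P$ can be positive.

- If $U\cap Z=\emptyset$, then $P\le0$, so $F(U)\le0$.
- If $0<|U\cap Z|<|Z|$, then $F(U)\le-\tau C+\tau C=0$.
- If $Z\subseteq U$, then $F(U)=s-e-k+\frac12$.

A set with $s-e\ge k$ contains an independent set of size $k$, as one sees by deleting an endpoint of each edge. Thus a solution exists exactly if the graph has such an independent set. Every solution contains $Z$.

*Case $h\ge2$.* Put $\tau=\mu|Y|-\psi(k)+c_0|E|+\frac12$. This number is positive and polynomially bounded. Choose $Z$ of polynomial size with $|Z|\ge h\tau C$ as well, and let
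$$F=\tau C\Lambda+\tau P+\mu\sum_{y\in Y}A_y+\sum_{yy'\in E}B_{yy'}-\binom sh.$$
The last term is the sum of $-x_1\cdots x_h$ over all $h$-subsets of $Y$. Again only $\tau P$ can be positive.

- If $|U\cap Z|<h$ and $s\ge h$, then $F(U)\le\tau Ch/|Z|-1\le0$.
- If $h\le|U\cap Z|<|Z|$, then $F(U)\le0$ as before.
- If $Z\subseteq U$, then $F(U)=\psi(s)-\psi(k)+\frac12-e$. By (2), this is positive exactly if $s=k$ and $e=0$.

All remaining sets have at most $2h-2$ instances.

In both cases, a solution with more than $2r$ instances exists exactly if the graph has an independent set of size $k$. This proves NP-completeness.

Now suppose that an output-polynomial algorithm exists. Run it for the time it is allowed on inputs with at most $(|V|+1)^{2r}$ solutions. If it stops, inspect its output. Otherwise there are more solutions than sets of size at most $2r$, so a larger solution exists. This decides the problem in polynomial time. ∎

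### 6.2 Optimality of the exponent

*Proof of Theorem 2.* Choose rationals $\sigma,\xi$ with $1/q<\sigma<\xi<1/(q-\varepsilon)$. Choose an integer $D$ so large that
$$\eta=1-(q-\varepsilon)\,\xi\Big(1+\frac{\log_2(3/\xi)}{D}\Big)>0.$$
Finally, choose $m\ge2$ so large that $\sigma m^{1/(m-1)}\le\xi$ and that $m$-SAT cannot be solved in time $2^{(1-\eta)v}v^{O(1)}$. Let $\beta=1-\sigma^{m-1}$ and
$$\Gamma=\{\,x,\ -x,\ -x_1\cdots x_m,\ -x_1\cdots x_m(1-\beta z)\,\}.$$
Every further restriction of these scores is zero. Each score satisfies $g_f(\sigma)\ge\sigma g_f(1)$. For the last one, this reads $-\sigma^m(1-\beta\sigma)\ge-\sigma^m$. By Lemma 2, $\gamma\le1/\sigma<q$.

Take an $m$-CNF formula. After padding, it has $v=Dk$ variables with $k\ge m$. Split them into $k$ blocks of size $D$. Let $Y$ consist of the $2^Dk$ assignments to single blocks, and let $V=Y\cup\{z\}$.

Call an $m$-subset of $Y$ *bad* if it contains two assignments to the same block, or if its assignments together falsify a clause. The $k$-subsets of $Y$ with no bad subset correspond to the satisfying assignments. Let $b(U)$ count the bad subsets of $U$, and let $s=|U\cap Y|$. With $\mu$ and $\psi$ defined for $h=m$, put
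$$F(U)=(1-\beta)\mu s-(1-\beta x_z)\binom sm-(1-\beta)\big(\psi(k)-\tfrac12\big)x_z-b(U).$$
This function is expressible with an input of size polynomial in $v$.

If $z\in U$, then $F(U)=(1-\beta)\big(\psi(s)-\psi(k)+\frac12\big)-b(U)$. By (2), the solutions containing $z$ correspond exactly to the satisfying assignments.

If $z\notin U$ and $s\ge m$, then $F(U)>0$ implies $\binom sm<\sigma^{m-1}\binom k{m-1}s$. Consequently,
$$(s-m+1)^{m-1}\le(s-1)_{m-1}<m\sigma^{m-1}k^{m-1}\le(\xi k)^{m-1}.$$
So every solution without $z$ has $s<\xi k+m$. An unsatisfiable formula therefore gives at most
$$N_0=(3\cdot2^D/\xi)^{\xi k}\,(|Y|+1)^m$$
solutions.

Suppose that an algorithm with the excluded time bound exists. Run it for the time it is allowed on inputs with at most $N_0$ solutions, which is $2^{(1-\eta)v}v^{O(1)}$. The formula is satisfiable exactly if the algorithm fails to stop or outputs a set containing $z$. This contradicts the choice of $m$. ∎

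## 7 Special cases

### 7.1 Weights of both signs

Georgii et al. (2011) allow weights on either side of the threshold. With this freedom, their criterion is the only tractable one.

**Corollary 1** *Let $\Gamma=-\Gamma$. If all monomials occurring in the scores of $\Gamma$ have the same degree $d$, reverse search applies. Otherwise there is no output-polynomial algorithm unless P = NP.*

*Proof.* In the first case, condition 2 of Lemma 4 holds with $\lambda=d$. In the second case, note that $\mathcal G$ is a linear space. By inclusion–exclusion over the restrictions of a score, it contains $a^d$ whenever a monomial of degree $d$ occurs. Two degrees $d<d'$ give $a^{d'}-a^d\in\mathcal G$, so $\gamma=\infty$ by Lemma 3. A non-linear score and its negative cannot both be supermodular, and Theorem 1(d) applies. ∎

In the first case, $F(U)$ is a sum of coefficients over the $d$-subsets of $U$. The condition $F(U)>0$ is then a density threshold for a symmetric $d$-way tensor.

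### 7.2 Pairwise scores

For scores on nodes and edges, reverse search and supermodularity already exhaust the tractable cases unless P = NP.

**Corollary 2** *If $r\le2$, then $\gamma=1$ or $\gamma=\infty$.*

*Proof.* If $\gamma>1$, Lemma 4 gives $g\in\mathcal G$ with $g(0)=g(1)=0$ and $g'(1)>0$. As $g$ has degree at most two, it is a positive multiple of $a^2-a$. Now apply Lemma 3. ∎

### 7.3 Density with penalties

One may want to charge a dense cluster for containing unwanted combinations of instances. Let $\Pi$ be a finite set of non-negative local scores that vanish whenever at most $d$ arguments are one. Consider the language generated by $\pm x_1\cdots x_d$ and the scores $-p$, $p\in\Pi$. Call $p$ *persistent* if $p(x)>0$ and $y\ge x$ imply $p(y)>0$.

**Corollary 3** *If all $p\in\Pi$ are persistent, the solutions can be listed in incremental polynomial time. Otherwise there is no output-polynomial algorithm unless P = NP.*

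*Proof.* Every $g\in\mathcal G$ has the form $\alpha a^d-\sum_i w_ig_{p_i}$, where $w_i>0$ and the $p_i$ are restrictions of penalties. Each $g_{p_i}$ is divisible by $a^{d+1}$.

Suppose that all penalties are persistent and that $g$ satisfies condition 2 of Lemma 3. Then $\alpha\le0$. The inequality $g(1)\ge0$ forces $\alpha=0$ and $p_i(1,\dots,1)=0$ for all $i$. By persistence all $p_i$ vanish, so $g=0$, a contradiction. Thus $\gamma<\infty$.

Otherwise, some non-zero restriction $p$ of a penalty has $p(1,\dots,1)=0$. Then $-g_p$ satisfies condition 2 of Lemma 3. The score $-p$ is not supermodular, because a supermodular function that vanishes on the empty set and on all singletons is non-negative. Theorem 1(d) applies. ∎

Thus additional instances may reduce a penalty by any fixed factor without destroying tractability, as long as they never cancel it.

## 8 Discussion

Assuming P ≠ NP, a local density criterion can be mined in output-polynomial time for one of two reasons: its scores are supermodular, or its solutions survive random thinning with constant probability. Reverse search is the special case $\gamma=1$ of the second reason. Lemmas 3 and 4 reduce the distinction between $\gamma=1$, finite gap and infinite gap to linear programming.

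The assumptions of the model matter. Background instances are needed for Theorem 1(d). For example, the score $4xyz-xy$ falls under that part, but it has positive mean on uniformly random sets. Without background instances, the argument of Appendix D shows that a constant fraction of all sets are solutions whenever $F\ne0$, so exhaustive search is output-polynomial. The hardness result also lets any instance occupy any argument of a score. We do not classify languages whose arguments are tied to particular tensor dimensions, nor scores with $f(0,\dots,0)\neq0$. Criteria with one inequality per instance, such as the balance constraint of Georgii et al. (2011), lie outside the model as well.

Algorithm 1 stores all solutions, and its constant $t$ can be large. We have not tested it experimentally. It remains open whether finite gap permits output-polynomial time in polynomial space, and exactly which languages with $1<\gamma<\infty$ permit polynomial delay.

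## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* The restriction of $F$ to the subsets of $U$ is a non-negative combination of scores from $\Gamma$ on tuples in $U$. The instances of a tuple are distinct, so a term $wf$ has expectation $wg_f(a)$. Hence $g\in\mathcal G$. Writing $F=\sum_Tc_T\prod_{v\in T}x_v$, we have $g(a)=\sum_{T\subseteq U}c_Ta^{|T|}$. Both sides of the formula for $g'(1)$ equal $\sum_{T\subseteq U}|T|c_T$.

For the second statement, thinning at rate $ba$ is thinning at rate $b$ followed by thinning at rate $a$. So $g_f(ba)$ is a convex combination of the profiles of the restrictions of $f$.

For the third statement, average each score over all tuples of distinct instances of $V$. A monomial of degree $j$ has average $(|U|)_j/(K)_j$. For $U=V_a$, this quantity has expectation $a^j$. ∎

*Lemma 2.* The assumed inequality extends to all of $\mathcal G$. Let $g\in\mathcal G$ be negative on $[a,b]$ with $g(1)>0$, and let $b'$ be its first zero after $b$. By Lemma 1(2), $g(\sigma b')\ge\lambda g(b')=0$. Since $g$ is negative on $[a,b')$, we get $\sigma b'<a$. Hence $b/a<1/\sigma$. ∎

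## Appendix B: Proof of Lemma 3

*1 implies 2.* Take $g_i\in\mathcal G$ with $g_i(1)>0$ that are negative on intervals $[a_i,b_i]$ with $b_i/a_i\to\infty$. Let $b_i'$ be the first zero of $g_i$ after $b_i$. The polynomial $a\mapsto g_i(b_i'a)$ lies in $\mathcal G$, is negative on $[a_i/b_i',1)$, and vanishes at $1$. Scale these polynomials to have coefficient vectors of norm one. The cone $\mathcal G$ is finitely generated and hence closed, so a subsequence converges to a non-zero $g\in\mathcal G$. This limit satisfies $g\le0$ on $(0,1]$ and $g(1)=0$. Its lowest-order coefficient is therefore negative.

*2 implies 3.* Let $h$ be the lowest order of $g=\sum_jc_ja^j$. After scaling,
$$c_1=\dots=c_{h-1}=0,\qquad c_h=-1,\qquad \sum_jc_j\ge0.$$
These are rational linear conditions on the non-negative multipliers of the $g_f$, so the multipliers can be taken rational.

By Lemma 1(3), the function $H(s)=\sum_jc_j(s)_j/(r)_j$ of $s=|U|$ is expressible on $r$ instances. It satisfies $H(s)=0$ for $s<h$, $H(h)<0$ and $H(r)\ge0$. Let $K\le r$ be the least $s>h$ with $H(s)\ge0$. The restriction of $H$ to $h$ instances is a positive multiple of $-x_1\cdots x_h$, so $-\binom sh$ is expressible too. On $K$ instances,
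$$H(s)-H(K)\binom sh\Big/\binom Kh$$
is a lock of order $h$.

*3 implies 1.* The profile $g$ of the full set under a lock is negative on $(0,1)$ and zero at $1$. For any $0<\delta<1/2$ and sufficiently small $\epsilon>0$, the polynomial $g+\epsilon g_{f^+}$ is negative on $[\delta,1/2]$ and positive at $1$. ∎

## Appendix C: Proof of Lemma 4

Assume condition 2. The inequality $g'(1)\le\lambda g(1)$ extends to all $g\in\mathcal G$. By Lemma 1(2), $ag'(a)\le\lambda g(a)$ on $(0,1]$. Thus $g(a)/a^\lambda$ is non-increasing, and $g(1)>0$ implies $g>0$ on $(0,1]$. This gives condition 1. For a solution $U$ with profile $g$ and $|U|>\lambda$, Lemma 1(1) yields
$$\sum_{v\in U}F(U\setminus\{v\})=|U|F(U)-g'(1)\ge(|U|-\lambda)F(U)>0.$$
This gives condition 3.

Now assume that condition 2 fails. Let $\lambda$ be the largest value of $g_f'(1)/g_f(1)$ over the scores with $g_f(1)>0$, and let the profile $g_1$ attain it. Some score has a profile $g_2$ with $g_2'(1)>\lambda g_2(1)$, and necessarily $g_2(1)\le0$. Then
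$$g=g_1(1)\,g_2-g_2(1)\,g_1$$
is a non-negative rational combination with $g(1)=0$ and $g'(1)>0$.

In particular, $g$ is negative on some interval $[a,b]$ with $0<a<b<1$. For small $\epsilon>0$, so is $g+\epsilon g_1$, which is positive at $1$. Hence $\gamma>1$.

Finally, symmetrize $g+\epsilon g_1$ on a set $V$ of any size $K\ge r$. By Lemma 1 and symmetry, $F(V)=\epsilon g_1(1)>0$, and for every $v\in V$,
$$F(V\setminus\{v\})=\epsilon g_1(1)-\frac{g'(1)+\epsilon g_1'(1)}{K}.$$
This is negative for sufficiently small rational $\epsilon$. As $K$ is arbitrary, there is no reduction map. ∎

## Appendix D: Proofs of Lemmas 5 and 6

*Lemma 5.* We use the following form of hypercontractivity (O'Donnell 2014, Chap. 10). If $X$ is a polynomial of degree at most $r$ in independent bits, each taking both values with probability at least $\kappa$, then $\mathbb EX^4\le(9/\kappa)^r(\mathbb EX^2)^2$.

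Suppose also that $X$ has mean zero and is not identically zero. The inequalities of Hölder and Cauchy–Schwarz give
$$\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\le\mathbb E|X|=2\,\mathbb E\max(X,0)\le2\big(\mathbb EX^2\cdot\Pr(X>0)\big)^{1/2}.$$
Hence $\Pr(X>0)\ge(\kappa/9)^r/4$.

Since $1\le\gamma<q$, we can choose $1/q<a_0<b_0<1$ with $b_0/a_0>\gamma$. Put $\kappa=\min(a_0,1-b_0)$ and $c=(\kappa/9)^r/8$, and choose $t_0$ with $b_0^{t_0}\le c$.

Let $U$ be a solution with $|U|>t_0$, and let $g$ be its profile. As $g(1)>0$, the definition of the gap gives an $a\in[a_0,b_0]$ with $g(a)\ge0$. The variable $X=F(U_a)-g(a)$ has mean zero. It is not constant, because $F(\emptyset)=0<F(U)$. Therefore $\Pr(F(U_a)>0)\ge\Pr(X>0)\ge2c$. The event $U_a=U$ has probability at most $c$. ∎

*Lemma 6.* Number the instances of $U$. Let $\nu$ be the law of $U_a$ conditioned on lying in $\mathcal A$. For a set drawn from $\nu$, let $p_i$ be the conditional probability that it contains instance $i$, given the membership of all earlier instances.

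The relative entropy of $\nu$ with respect to the law of $U_a$ is at most $\ln(1/c)$. The chain rule and Pinsker's inequality give $\sum_i\mathbb E\,2(p_i-a)^2\le\ln(1/c)$. It follows that
$$\sum_i\Pr(p_i<1/q)\le\frac{\ln(1/c)}{2(a-1/q)^2}. \tag{3}$$

We draw $A_1,\dots,A_q$ simultaneously, one instance at a time. At step $i$, let $p_i^j$ be the value of $p_i$ determined by the part of $A_j$ drawn so far. Place arcs of lengths $p_i^1,\dots,p_i^q$ end to end on a circle of circumference one. Choose a fresh uniform point on the circle, and put $i$ into $A_j$ if the point lies in the $j$th arc. Each $A_j$ has law $\nu$, so it belongs to $\mathcal A$.

Given the past, instance $i$ stays uncovered with probability
$$\max\Big(0,\ 1-\sum_jp_i^j\Big)\le\frac1q\,\big|\{j:p_i^j<1/q\}\big|.$$
The expected number of uncovered instances is thus at most the left side of (3). Some outcome has at most this many. ∎

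## Appendix E: Proof of Lemma 7

Take a lock of order $h$ on $K\le r$ instances, scaled so that its negative values are at most $-1$. Fix distinct $z_1,\dots,z_r\in Z$.

1. Let $\Lambda$ be the sum of the lock over all $K$-subsets of $Z$. If $h\le|U\cap Z|<|Z|$, one of these subsets contains at least $h$ members of $U$ and at least one non-member. It contributes at most $-1$.

2. Let $P$ be the average of $f^+/f^+(1,\dots,1)$ over all tuples of distinct instances of $Z$. The fraction of tuples that meet $U$ is at most $r|U\cap Z|/|Z|$, and the other tuples contribute zero. We can take $C=r\max f^+/f^+(1,\dots,1)$.

3. Apply the lock to $(z_1,\dots,z_{K-1},y)$. If $Z\subseteq U$, its value is zero for $x_y=1$ and negative for $x_y=0$. Scaling gives $A_y$.

4. If $h\ge2$, take $B_{yy'}=-x_{z_1}\cdots x_{z_{h-2}}x_yx_{y'}$ and $c_0=0$.

   If $h=1$, the score $-x$ is expressible. Since $\Gamma$ is not supermodular, some score $f$ has a negative mixed second difference in two arguments for some setting of the others. By restriction, we may assume that the other arguments are all one in this setting. Put $y,y'$ in the two arguments and members of $Z$ in the others. Subtract $\max f$ times the sum of all arguments. As $f(0,\dots,0)=0$, the result is non-positive. If $Z\subseteq U$, it equals
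   $$b_0+b_1x_y+b_2x_{y'}-b_3x_yx_{y'}\qquad\text{with }b_3>0.$$
   Cancel the term $b_1x_y$ by adding a non-negative multiple of $-x_y$ or of $A_y$, according to the sign of $b_1$. Do the same for $y'$, and divide by $b_3$. The resulting function is still non-positive, so its constant term for $Z\subseteq U$ is $-c_0$ with $c_0\ge0$. ∎
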